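\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^{2}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{An exact maximum principle for relaxed and strict control problems of
backward systems with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the maximum principle for multidimensional backward stochastic
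differential equations whose generator and running cost are only uniformly
Lipschitz in the state $(y,z)$ and continuous in the control. No convexity or
nondegeneracy is assumed. Every optimal control, relaxed or strict, has an
adjoint process which is adapted to the given Brownian filtration and satisfies
both Clarke's adjoint inclusion and the maximum condition exactly. The
inclusion even holds with the smaller Michel--Penot subdifferential. An example
built on Tanaka's equation shows that this conclusion is strictly stronger than
the existence of approximate adjoint processes, or of an adjoint process on a
larger space. The proof rests on a multiplier theorem for integral functionals,
which yields a nonconvex pointwise relation from weak compactness alone. We
also treat a closed constraint on the initial value, and give sufficient
conditions when the initial cost is convex.
\end{abstract}

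\section{Introduction}

This paper deals with the optimal control of the $n$-dimensional backward
stochastic differential equation (BSDE)
\[
\left\{
\begin{array}{l}
dy_t^v=b(t,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t,\\
y_T^v=\xi,
\end{array}
\right.
\]
solved in the natural filtration of the Brownian motion $W$. A strict control
$v$ takes its values in a set $U$, which need not be convex, and its cost is
\[
J(v)=\E\Big[g(y_0^v)+\int_0^Th(t,y_t^v,z_t^v,v_t)\,dt\Big].
\]
A relaxed control is a process of probability measures on $U$, against which
$b$ and $h$ are integrated. A control of either kind is optimal if it minimizes
$J$ in its class.

By the theorem of Pardoux and Peng \cite{PP}, the problem makes sense as soon
as $b$ and $h$ are Lipschitz in $(y,z)$. Necessary conditions for backward and
forward-backward systems are due to Peng \cite{Peng}, Xu \cite{Xu}, Dokuchaev
and Zhou \cite{DZ}, Ji and Zhou \cite{JZ}, Hu \cite{Hu}, Hu, Ji and Xue
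\cite{HJX}, and S.~Bahlali \cite{B}, whose paper is our starting point. They
require continuous derivatives with respect to the state. This leaves out
basic generators of the theory, such as those describing a higher rate for
borrowing \cite{EPQ} or ambiguity about the drift \cite{CE}. Nonsmooth scalar
equations have been approached by convex duality \cite{JS} and by generalized
gradients \cite{WRH}. For ordinary differential equations, differentiability
was removed by Clarke \cite{Cl}. For forward diffusions there are results for a
nonsmooth drift \cite{M}, for a nondegenerate noise \cite{BMO}, and on an
enlarged probability space \cite{BDM}.

Put $H=p\cdot b-h$. The counterpart of Clarke's theorem says that an optimal
control $u$, with trajectory $(y,z)$, admits an adapted process $p$ such that
\begin{equation}\label{intro}
\left\{
\begin{array}{l}
-dp_t=\alpha_t\,dt+\beta_t\,dW_t,\qquad p_0\in\partial g(y_0),\\
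(\alpha_t,\beta_t)\in\partial_{(y,z)}H(t,y_t,z_t,u_t,p_t),\\
H(t,y_t,z_t,u_t,p_t)=\max_{a\in U}H(t,y_t,z_t,a,p_t).
\end{array}
\right.
\end{equation}

The usual method is to smooth the coefficients, apply Ekeland's principle and
pass to the limit. Here the approximate adjoint processes converge only weakly,
since nothing prevents them from oscillating in $\omega$. The second line of
(\ref{intro}) is not preserved by weak limits, because it is not convex in
$(p,\alpha,\beta)$. For $b=|y|$, for instance, it reads $|\alpha|\leq|p|$. This
is harmless when $p$ is a scalar of constant sign, but in general the
obstruction is real. In Example \ref{tanaka}, the first two lines of
(\ref{intro}) can be solved with an arbitrarily small error in the third, and
the whole system can be solved on a larger space. Yet it has no solution
adapted to $W$.

We prove that (\ref{intro}) nevertheless holds for every optimal control, in
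every dimension (Theorems \ref{relaxed} and \ref{strict}). We assume that $b$
and $h$ are uniformly Lipschitz in $(y,z)$ and continuous in the control, and
that $g$ is locally Lipschitz. The coefficients $b$ and $h$ may be random, and
$U$ is any separable metric space. To our knowledge, this statement was not
known for systems. We also obtain three complements.

\begin{itemize}
\item The subdifferential in (\ref{intro}) may be taken in the sense of Michel
and Penot \cite{MP}. It is contained in that of Clarke, and it reduces to the
gradient at every point of differentiability.

\item The same process $p$ supports the attainable set at every time. In other
words, $u$ remains optimal at time $t$ when $g$ is replaced by
$y\mapsto p_t\cdot y$.

\item Under a closed constraint $y_0\in\Gamma$, the principle holds with a cost
multiplier $\lambda\geq0$ and the usual transversality condition (Theorem
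\ref{constraint}).
\end{itemize}

The proof has two parts. In the first, we construct a variational equation.
The difference quotients of the generator need not converge. However, the
attainable sets of a backward system have convex closures, a phenomenon found
in Buckdahn, Quincampoix and R\u{a}\c{s}canu \cite{BQR} for viable sets and in
\.{I}\c{s}eri and Zhang \cite{IZ} for Markovian set values. This allows us to
average the quotients over scales and to take a weak limit. The resulting
generator is nonlinear but positively homogeneous.

In the second part, we extract an adjoint process from the nonlinear
variational inequality. This is done by Theorem \ref{mult}, which is the main
new tool. We look for one process whose conditional expectations on an
increasing sequence of finite $\sigma$-fields \emph{all} satisfy the inclusion,
with errors tending to zero. Each of these requirements is weakly closed. A
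telescoping sum and a fixed point argument show that finitely many of them can
be met together. Weak compactness and martingale convergence then give the
exact inclusion.

Section 2 sets out the two problems and the assumptions. Section 3 contains the
proofs and the optimality conditions for relaxed controls. Section 4 gives the
conditions for strict controls and the example. The existence of optimal
controls is not discussed.

\medskip

Throughout, a dot is the Euclidean product of vectors, of matrices or of pairs
of these. We write $\E_t$ for the conditional expectation given
$\mathcal{F}_t$ and $\|\cdot\|$ for the norm of $L^2(\Omega)$. The space $\LL$
consists of the progressively measurable processes $\varphi$ with
$\|\varphi\|_{0,T}<\infty$, where
\[
\|\varphi\|_{t,s}^2=\E\int_t^s|\varphi_r|^2dr.
\]
For processes, ``a.e.'' refers to $dt\otimes d\mathcal{P}$. The constant $C$
depends only on $T$ and on the Lipschitz constant $L$ below, and may change
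from line to line.

\section{Formulation of the problem}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\mathcal{F},\mathcal{P})$, with augmented natural filtration
$(\mathcal{F}_t)$. We fix $T>0$ and a separable metric space $U$.

\subsection{The strict control problem}

The data are $\xi\in L^2(\mathcal{F}_T;\R^n)$, $g:\R^n\to\R$ and
\[
(b,h):[0,T]\times\Omega\times\R^n\times\R^{n\times d}\times
U\longrightarrow\R^n\times\R.
\]
The following assumptions are in force in the whole paper:
\begin{equation}\label{H}
\begin{array}{l}
(b,h)\text{ is progressively measurable in }(t,\omega)\text{ and continuous in
}a\in U;\\
(b,h)\text{ is }L\text{-Lipschitz in }(y,z)\text{, for every }(t,\omega,a);\\
g\text{ is locally Lipschitz.}
\end{array}
\end{equation}

\begin{definition}
A strict control is a progressively measurable $U$-valued process $v$ such that
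$(b,h)(\cdot,0,0,v)\in\LL$. The set of strict controls is $\mathcal{U}$.
\end{definition}

For $v\in\mathcal{U}$, the state equation of the introduction has a unique
square integrable solution $(y^v,z^v)$, and $J(v)$ is finite \cite{PP}.

\subsection{The relaxed model}

\begin{definition}
A relaxed control is a progressively measurable process $q$ of probability
measures on $U$ such that $\int_U|(b,h)(\cdot,0,0,a)|\,q(da)\in\LL$. The set of
relaxed controls is $\mathcal{R}$.
\end{definition}

The trajectory and the cost of $q\in\mathcal{R}$ are given by
\begin{gather*}
dy_t^q=\int_Ub(t,y_t^q,z_t^q,a)\,q_t(da)\,dt+z_t^q\,dW_t,\qquad y_T^q=\xi,\\
J(q)=g(y_0^q)+c_0^q,\qquad
c_t^q=\E_t\int_t^T\!\!\int_Uh(s,y_s^q,z_s^q,a)\,q_s(da)\,ds.
\end{gather*}

\begin{remark}\label{paste}
The strict controls are identified with
$\delta(\mathcal{U})=\{\delta_v:v\in\mathcal{U}\}\subset\mathcal{R}$. We use
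only two properties of the classes $\mathcal{R}$ and $\delta(\mathcal{U})$.
First, if $q$ and $q'$ are in the class and $A$ is a progressive set, then so
is $1_Aq+1_{A^c}q'$. Second, $1_A\delta_a+1_{A^c}q$ is in the class if, in
addition, $(b,h)(\cdot,0,0,a)$ is bounded on $A$.
\end{remark}

The strict and relaxed Hamiltonians are
\begin{align*}
H(t,y,z,a,p)&=p\cdot b(t,y,z,a)-h(t,y,z,a),\\
\mathcal{H}(t,y,z,q_t,p)&=\int_UH(t,y,z,a,p)\,q_t(da).
\end{align*}

For a locally Lipschitz function $\varphi$ on a Euclidean space, the
Michel--Penot derivative and subdifferential \cite{MP} are
\begin{gather*}
\varphi^{\diamond}(x;e)=\sup_{\theta}\ \limsup_{\eps\downarrow0}
\frac{\varphi(x+\eps\theta+\eps e)-\varphi(x+\eps\theta)}{\eps},\\
\partial\varphi(x)=\{\ell:\ \ell\cdot e\leq\varphi^{\diamond}(x;e)\text{ for
all }e\}.
\end{gather*}
The set $\partial\varphi(x)$ is nonempty, convex and compact, with support
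function $\varphi^{\diamond}(x;\cdot)$. It is contained in Clarke's generalized
gradient $\partial^{C}\varphi(x)$. It equals $\{\nabla\varphi(x)\}$ if
$\varphi$ is differentiable at $x$. For a convex (concave) function it is the
usual subdifferential (superdifferential).

\section{Necessary and sufficient optimality conditions for relaxed controls}

In this section $\CC$ stands for either $\mathcal{R}$ or $\delta(\mathcal{U})$,
so that the results can be used again in Section 4.

We include the running cost in the state. Let $N=n+1$ and $M=N(1+d)$. The
process $Y^q=(y^q,c^q)$ solves
\[
dY_t^q=B^q(t,\Theta_t^q)\,dt+Z_t^q\,dW_t,\qquad Y_T^q=(\xi,0),
\]
where $\Theta^q=(Y^q,Z^q)$ takes values in $\R^M$ and
\[
B^q(t,Y,Z)=\int_U(b,-h)(t,y,z,a)\,q_t(da).
\]
Here $(y,z)$ denotes the first $n$ rows of $(Y,Z)$, and $B^q=0$ on the null set
where the integral is undefined. We fix $\mu\in\CC$ and write $\Theta=(Y,Z)$
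for $\Theta^\mu$. The attainable set at time $t$, seen from $Y_t$, and its
tangent cone are
\[
\A_t=\{Y_t^q-Y_t:\ q\in\CC\},\qquad
\T_t=\overline{\bigcup_{\eps>0}\eps^{-1}\A_t},
\]
with closure in $L^2(\mathcal{F}_t;\R^N)$.

\subsection{Preliminary results}

We use two classical theorems. In both, compact sets are nonempty and lie in
Hausdorff locally convex spaces.

\emph{The minimax theorem} \cite{Fan}. Let $X$ be compact and convex, and $X'$
convex. If $\Phi:X\times X'\to\R$ is affine in each variable and continuous in
the first, then $\min_X\sup_{X'}\Phi=\sup_{X'}\min_X\Phi$.

\emph{Existence of equilibria.} Consider a two-player game with compact convex
strategy sets. Suppose that each player maximizes a jointly continuous payoff
which is concave in that player's own strategy. Then there is a Nash
equilibrium. This is the Kakutani--Fan--Glicksberg theorem \cite{Gl}, applied
to the best responses.

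A \emph{generator} is a progressively measurable map $f(t,\theta)$ which is
$L$-Lipschitz in $\theta\in\R^M$, with $f(\cdot,0)\in\LL$.

\begin{lemma}\label{est}
Let $\theta=(y,z)$ and $\theta'=(y',z')$ solve $dy=f(r,\theta)dr+z\,dW$ and
$dy'=f'(r,\theta')dr+z'dW$ on $[t,s]$, where $f,f'$ are generators. Put
$\Delta=(f-f')(\cdot,\theta')$. Then
\begin{equation}\label{e1}
\|y_t-y'_t\|+\|\theta-\theta'\|_{t,s}\leq
C\big(\|y_s-y'_s\|+\sqrt{s-t}\,\|\Delta\|_{t,s}\big).
\end{equation}
If $f=f'$, then
\begin{equation}\label{e2}
\|y_t-y'_t\|\leq e^{C(s-t)}\|y_s-y'_s\|.
\end{equation}
If $y_s=y'_s$, then
\begin{equation}\label{e3}
\Big\|y_t-y'_t+\E_t\int_t^s\Delta_r\,dr\Big\|\leq C(s-t)\|\Delta\|_{t,s}.
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Proposition 3.2]{BDHPS}, the left side of (\ref{e1}) is at most
$C(\|y_s-y'_s\|+\|\int_t^s|\Delta_r|dr\|)$. The Cauchy--Schwarz inequality
gives (\ref{e1}). If $f=f'$, It\^o's formula gives
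\[
\|y_t-y'_t\|^2\leq\|y_s-y'_s\|^2+(2L+L^2)\int_t^s\|y_r-y'_r\|^2dr,
\]
and (\ref{e2}) follows from Gronwall's lemma. The left side of (\ref{e3}) is
the norm of $\E_t\int_t^s(f(r,\theta_r)-f(r,\theta'_r))dr$. It is at most
$L\sqrt{s-t}\,\|\theta-\theta'\|_{t,s}$, and we apply (\ref{e1}).
\end{proof}

The next lemma expresses that the controller can toss a coin in an arbitrarily
short time; compare \cite{BQR,IZ}.

\begin{lemma}\label{convex}
For $t<T$, the closure $\overline{\A_t}$ is convex. Hence $\T_t$ is a closed
convex cone, and for every $\eta\in L^2(\mathcal{F}_t;\R^N)$,
\begin{equation}\label{mono}
\dist(\eta,\eps^{-1}\A_t)\downarrow\dist(\eta,\T_t)\quad\text{as
}\eps\downarrow0.
\end{equation}
Moreover, $\A_0$ contains the relative interior of
$\overline{\A_0}\subset\R^N$.
\end{lemma}

\begin{proof}
Take $q^0,\dots,q^k\in\CC$, a probability vector $w=(w_0,\dots,w_k)$ and
$s\in(t,T)$. Let $V$ be a function of $W_s-W_t$ which is uniform on $[0,1)$,
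and put
\[
A_i=\{w_0+\dots+w_{i-1}\leq V<w_0+\dots+w_i\}.
\]
Let $q^w$ equal $\mu$ before $s$ and $q^i$ on $[s,T]\times A_i$. By uniqueness,
$Y_s^{q^w}=\sum_i1_{A_i}Y_s^{q^i}$. This variable is bounded in $L^2$,
uniformly in $s$ and $w$. So (\ref{e1}) bounds
$\|B^\mu(\cdot,\Theta^{q^w})\|_{t,s}$, and
\[
\|Y_t^{q^w}-\E_tY_s^{q^w}\|=O(\sqrt{s-t}).
\]
The sets $A_i$ are independent of $\mathcal{F}_t$, and $Y^{q^i}$ is continuous
in $L^2$. Therefore
\begin{equation}\label{coin}
\sup_w\Big\|Y_t^{q^w}-\sum_iw_iY_t^{q^i}\Big\|\longrightarrow0\quad\text{as
}s\downarrow t.
\end{equation}
This proves convexity. Since $0\in\A_t$, the convex sets
$\eps^{-1}\overline{\A_t}$ increase as $\eps$ decreases, which gives the
statements on $\T_t$.

Let $\eta$ be in the relative interior of $\overline{\A_0}$. It lies in the
relative interior of a simplex $\Sigma$ with the same affine hull and with
vertices $Y_0^{q^i}-Y_0$. For $x\in\Sigma$ with barycentric coordinates $w$,
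put $\psi(x)=Y_0^{q^w}-Y_0\in\A_0$. The map $\psi$ is continuous by (\ref{e2}).
By (\ref{coin}), $x\mapsto\eta+x-\psi(x)$ sends $\Sigma$ into itself when $s$
is small. Brouwer's theorem gives $x$ with $\psi(x)=\eta$.
\end{proof}

We now construct the variational equation. Put
\[
G^\eps(t,\theta)=\frac{B^\mu(t,\Theta_t+\eps\theta)-B^\mu(t,\Theta_t)}{\eps},
\qquad
\overline{G}_k(t,\theta)=\frac1k\int_k^{2k}G^{\exp(-\tau)}(t,\theta)\,d\tau.
\]
These are generators which vanish at $\theta=0$.

\begin{lemma}\label{tangent}
There is a generator $G$, positively homogeneous in $\theta$, with the
following properties.

(i) Along one subsequence, $\overline{G}_k(\cdot,\theta)\to G(\cdot,\theta)$
weakly in $\LL$ for every process $\theta\in\LL$.

(ii) Almost everywhere, for all $P\in\R^N$ and $\theta,e\in\R^M$,
\begin{equation}\label{dom}
P\cdot\big(G(t,\theta+e)-G(t,\theta)\big)\leq
\big(P\cdot B^\mu(t,\cdot)\big)^{\diamond}(\Theta_t;e).
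\end{equation}
\end{lemma}

\begin{proof}
We have $|\overline{G}_k(t,\theta)|\leq L|\theta|$. Choose a subsequence along
which $\overline{G}_k(\cdot,\theta)$ has a weak limit $G(\cdot,\theta)$ for
every rational $\theta\in\R^M$. The Lipschitz inequalities are convex, so they
pass to the limit a.e. Since $G^\eps(t,\rho\theta)=\rho G^{\rho\eps}(t,\theta)$
for $\rho>0$, we also have
\[
|\overline{G}_k(t,\rho\theta)-\rho\overline{G}_k(t,\theta)|\leq
2L\rho|\theta||\log\rho|/k.
\]
Thus $G(t,\rho\theta)=\rho G(t,\theta)$ a.e.\ for rational $\rho>0$ and
$\theta$. We set $G=0$ on the union of the exceptional sets and extend it by
continuity in $\theta$. Assertion (i) holds for processes taking finitely many
rational values, and then for all $\theta\in\LL$ by the uniform Lipschitz
bound.

By Fatou's lemma, the weak limit of a uniformly bounded real sequence is a.e.\
at most its pointwise upper limit. For rational $P,\theta,e$, the left side of
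(\ref{dom}) is therefore a.e.\ at most
\[
\limsup_{\eps\downarrow0}P\cdot\big(G^\eps(t,\theta+e)-G^\eps(t,\theta)\big),
\]
which is at most the right side. Both sides of (\ref{dom}) are continuous in
$(P,\theta,e)$, so (ii) follows.
\end{proof}

Weak convergence of generators does not imply convergence of the solutions. It
does preserve the invariance of the convex cones $\T_t$, and this is all we
need.

\begin{lemma}\label{invariant}
Let $0\leq t_0<s_0<T$, and let $\theta=(y,z)$ solve the variational equation
\begin{equation}\label{var}
dy_t=G(t,\theta_t)\,dt+z_t\,dW_t
\end{equation}
on $[t_0,s_0]$. If $y_{s_0}\in\T_{s_0}$, then $y_{t_0}\in\T_{t_0}$.
\end{lemma}

\begin{proof}
Put $\rho(t)=\dist(y_t,\T_t)$ and fix $t_0\leq t<s\leq s_0$. For $q\in\CC$, let
$q'$ equal $\mu$ before $s$ and $q$ from $s$ on. Then
$(\Theta^{q'}-\Theta)/\eps$ solves on $[t,s]$ the BSDE with generator $G^\eps$
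and terminal value $(Y^q_s-Y_s)/\eps$. This BSDE therefore carries
$\eps^{-1}\A_s$ into $\eps^{-1}\A_t\subset\T_t$. If $y^\eps$ is its solution
with terminal value $y_s$, then (\ref{e2}) gives
\[
\dist(y_t^\eps,\T_t)\leq e^{C(s-t)}\dist(y_s,\eps^{-1}\A_s).
\]
Put $\chi^\eps=y_t-\E_t\int_t^s(G^\eps-G)(r,\theta_r)\,dr$. Since
$|(G^\eps-G)(r,\theta_r)|\leq2L|\theta_r|$, we deduce from (\ref{e3}) that
\[
\dist(\chi^\eps,\T_t)\leq
e^{C(s-t)}\dist(y_s,\eps^{-1}\A_s)+C(s-t)\|\theta\|_{t,s}.
\]
Take $\eps=\exp(-\tau)$ and average over $\tau\in[k,2k]$. Along the subsequence
of Lemma \ref{tangent}, the averages of $\chi^\eps$ converge weakly to $y_t$.
The function $\dist(\cdot,\T_t)$ is convex and weakly lower semicontinuous.
With (\ref{mono}), we obtain
\[
\rho(t)\leq e^{C(s-t)}\rho(s)+C(s-t)\|\theta\|_{t,s}.
\]
Iterate this over a partition of $[t_0,s_0]$ into $j$ equal intervals. As
$\rho(s_0)=0$, the Cauchy--Schwarz inequality gives $\rho(t_0)\leq
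Cj^{-1/2}\|\theta\|_{t_0,s_0}$. Let $j\to\infty$.
\end{proof}

We say that $\pi\in\R^N$ is a \emph{supporting vector} at $\mu$ if
$\pi\cdot\eta\geq0$ for all $\eta\in\A_0$. Given $\pi$ and an $\R^M$-valued
process $\ell=(\alpha,\beta)\in\LL$, we write
\[
P_t^\ell=\pi-\int_0^t\alpha_r\,dr-\int_0^t\beta_r\,dW_r.
\]
The variational inequality takes the following dual form.

\begin{lemma}\label{dual}
Let $\pi$ be a supporting vector at $\mu$. There is a constant $K$ such that,
for every $\theta\in\LL$, some $\ell\in\LL$ satisfies
\begin{equation}\label{K}
\|\ell\|_{0,T}\leq K,\qquad\E[P_t^\ell\cdot\eta]\geq0\quad\text{for all
}t\in(0,T),\ \eta\in\T_t,
\end{equation}
and
\begin{equation}\label{vi}
\E\int_0^TP_t^\ell\cdot G(t,\theta_t)\,dt\leq\E\int_0^T\ell_t\cdot\theta_t\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$. Consider the convex cone of families $\eta=(\eta_s)_{0<s<T}$ with
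$\eta_s\in\T_s$ and only finitely many nonzero terms. Put
\[
\Phi(\ell,\eta)=\E\int_0^T\big(P_t^\ell\cdot
G(t,\theta_t)-\ell_t\cdot\theta_t\big)dt-\sum_s\E[P_s^\ell\cdot\eta_s].
\]
For a given $\eta$, define $\tilde\theta=(\tilde y,\tilde z)$ by
\begin{gather*}
\tilde y_t=\E_t\Big[\sum_{s>t}\eta_s-\int_t^TG(r,\theta_r)\,dr\Big],\\
\sum_s\eta_s-\int_0^TG(r,\theta_r)\,dr=\tilde y_0+\int_0^T\tilde z_r\,dW_r.
\end{gather*}
For every $\chi\in L^2(\mathcal{F}_s;\R^N)$ we have
\[
\E[P_s^\ell\cdot\chi]=\pi\cdot\E\chi-\E\int_0^s\alpha_t\cdot\E_t\chi\,dt
-\E\Big[\chi\cdot\int_0^T\beta_t\,dW_t\Big].
\]
Apply this to $\chi=\eta_s$ and sum, then to $\chi=G(s,\theta_s)$ and
integrate. The result is
\begin{equation}\label{Phi}
\Phi(\ell,\eta)=-\pi\cdot\tilde
y_0+\E\int_0^T\ell_t\cdot(\tilde\theta_t-\theta_t)\,dt.
\end{equation}

Let $\hat\theta=(\hat y,\hat z)$ solve (\ref{var}) between the times at which
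$\eta_s\neq0$, with $\hat y_T=0$ and $\hat y_{s-}=\hat y_s+\eta_s$. It vanishes
after the last of these times. Since each $\T_s$ is a convex cone, Lemma
\ref{invariant} and backward induction give $\hat y_0\in\T_0$. Hence
$\pi\cdot\hat y_0\geq0$.

The processes $\hat y$ and $\tilde y$ have the same jumps. So
$\hat\theta-\tilde\theta$ solves on $[0,T]$ a BSDE with terminal value $0$ and
generator $f(t,x)=G(t,\tilde\theta_t+x)-G(t,\theta_t)$. As $|f(t,0)|\leq
L|\tilde\theta_t-\theta_t|$, estimate (\ref{e1}) gives $|\hat y_0-\tilde
y_0|\leq C\|\tilde\theta-\theta\|_{0,T}$. With $K=C|\pi|$, it follows from
(\ref{Phi}) that
\[
\min_{\|\ell\|_{0,T}\leq K}\Phi(\ell,\eta)
=-\pi\cdot\tilde y_0-K\|\tilde\theta-\theta\|_{0,T}\leq-\pi\cdot\hat y_0\leq0.
\]
The ball is weakly compact. By the minimax theorem, it contains one $\ell$ such
that $\Phi(\ell,\eta)\leq0$ for all $\eta$. The choice $\eta=0$ gives
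(\ref{vi}), and large multiples of a single $\eta_t$ give (\ref{K}).
\end{proof}

In this lemma $\ell$ depends on $\theta$. Since $G$ is nonlinear, the minimax
theorem cannot remove this dependence. The next theorem takes its place.

\begin{theorem}\label{mult}
(Multiplier theorem) Let $(S,\mathcal{S},m)$ be a finite measure space with
$L^2(S)$ separable. Let $G:S\times\R^M\to\R^N$ be measurable in $x\in S$, and
$L$-Lipschitz and positively homogeneous in $\theta\in\R^M$. Put
\[
\sigma(x,p,e)=\sup_{\theta\in\R^M}p\cdot\big(G(x,\theta+e)-G(x,\theta)\big).
\]
Let $\K\subset L^2(S;\R^N)\times L^2(S;\R^M)$ be convex, closed and bounded.
Assume that for every bounded measurable $\theta:S\to\R^M$ there is
$(p,\ell)\in\K$ with
\begin{equation}\label{hyp}
\int_Sp\cdot G(x,\theta)\,dm\leq\int_S\ell\cdot\theta\,dm.
\end{equation}
Then there is $(p,\ell)\in\K$ such that, for $m$-almost every $x$,
\begin{equation}\label{concl}
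\ell(x)\cdot e\leq\sigma(x,p(x),e)\quad\text{for all }e\in\R^M.
\end{equation}
\end{theorem}

\begin{proof}
The function $\sigma$ is measurable in $x$ and sublinear in $e$. It is
$L|e|$-Lipschitz in $p$ and $L|p|$-Lipschitz in $e$. We give $\K$ the weak
topology, in which it is compact. Let $D$ bound $\|p\|_{L^2}$ on $\K$.

\emph{Step 1. A sequence of weakly closed conditions.} Choose increasing finite
$\sigma$-fields $\mathcal{S}_i$, with atoms of positive measure, whose
conditional expectations $\Pi_i$ converge strongly to the identity in $L^2$.
Let $G_i(x,\theta)$ be the mean of $G(\cdot,\theta)$ over the atom of
$\mathcal{S}_i$ containing $x$. It is $L$-Lipschitz and positively homogeneous
in $\theta$. Using finite nets of the unit ball, we see that
\[
\kappa_i=\Big\|\sup_{|\theta|\leq1}|G(\cdot,\theta)-G_i(\cdot,\theta)|
\Big\|_{L^2}\longrightarrow0.
\]
After passing to a subsequence we may assume $\sum_i\kappa_i<\infty$. Put
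$\eps_j=2D\sum_{i\geq j}\kappa_i$.

If $\theta$ is $\mathcal{S}_i$-measurable, then so is $G_i(\cdot,\theta)$, which
is thus orthogonal to $p-\Pi_ip$. By homogeneity, for such $\theta$ and for
$(p,\ell)\in\K$,
\begin{equation}\label{err}
\Big|\int_S(p-\Pi_ip)\cdot G(x,\theta)\,dm\Big|\leq
D\kappa_i\|\theta\|_\infty.
\end{equation}

Let $E_i$ be the finite-dimensional compact convex set of
$\mathcal{S}_i$-measurable functions $e:S\to\R^M$ with $|e|\leq1$. For
$k=(p,\ell)\in\K$ and $e\in E_i$, put
\[
F_i(k,e)=\int_S\big(\ell\cdot e-\sigma(x,\Pi_ip,e)\big)dm-\eps_i\|e\|_\infty.
\]
This function is concave in $e$ and vanishes at $e=0$. It is jointly continuous
because $\Pi_i$ has finite rank. Hence
\[
\K_i=\{k\in\K:\ F_i(k,e)\leq0\text{ for all }e\in E_i\}
\]
is weakly closed.

\emph{Step 2. A telescoping inequality.} Fix $r\geq1$. For
$\mathbf{e}=(e_1,\dots,e_r)\in E_1\times\dots\times E_r$, put $\theta_0=0$ and
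$\theta_i=-(e_1+\dots+e_i)$. Both $\theta_i$ and $\theta_{i-1}=\theta_i+e_i$
are $\mathcal{S}_i$-measurable. By the definition of $\sigma$ and (\ref{err}),
\begin{align*}
\int_S\sigma(x,\Pi_ip,e_i)\,dm
&\geq\int_S\Pi_ip\cdot\big(G(x,\theta_{i-1})-G(x,\theta_i)\big)dm\\
&\geq\int_Sp\cdot\big(G(x,\theta_{i-1})-G(x,\theta_i)\big)dm
-2D\kappa_i\sum_{j\leq i}\|e_j\|_\infty.
\end{align*}
Sum over $i\leq r$. The last integrals telescope, and the errors add up to at
most $\sum_{j\leq r}\eps_j\|e_j\|_\infty$. Therefore, for all $k$ and
$\mathbf{e}$,
\begin{equation}\label{tel}
\sum_{i=1}^rF_i(k,e_i)\leq\Lambda(k,\mathbf{e}):=
\int_S\big(p\cdot G(x,\theta_r)-\ell\cdot\theta_r\big)dm.
\end{equation}

\emph{Step 3. Finitely many conditions can be met together.} Let one player
choose $k\in\K$ to maximize $-\Lambda(k,\mathbf{e})$, and let another choose
$\mathbf{e}$ to maximize $\sum_{i\leq r}F_i(k,e_i)$. The first payoff is linear
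in $k$. It is jointly continuous, since $\K$ is bounded and
$(G(\cdot,\theta_r),\theta_r)$ depends continuously on $\mathbf{e}$ in the norm
of $L^2$. The second payoff is continuous and concave in $\mathbf{e}$. So there
is an equilibrium $(k,\mathbf{e})$.

At this point $\Lambda(k,\mathbf{e})\leq0$, by (\ref{hyp}) with
$\theta=\theta_r$. Also
\[
F_i(k,e_i)=\max_{e\in E_i}F_i(k,e)\geq0\quad\text{for each }i\leq r.
\]
By (\ref{tel}) all these maxima are zero, that is,
$k\in\K_1\cap\dots\cap\K_r$.

\emph{Step 4. The limit.} By compactness, some $k=(p,\ell)$ lies in every
$\K_i$. Let $e$ be measurable with $|e|\leq1$. Then $F_i(k,\Pi_ie)\leq0$ for
all $i$. Now $\Pi_ip\to p$ and $\Pi_ie\to e$ strongly in $L^2$, and
$\eps_i\to0$. Hence
\[
\int_S\big(\ell\cdot e-\sigma(x,p,e)\big)dm\leq0.
\]
Take $e=1_Ae_0$, with $A\in\mathcal{S}$ and $e_0$ a rational point of the unit
ball. Continuity and homogeneity in $e_0$ then give (\ref{concl}).
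\end{proof}

\subsection{Necessary optimality conditions for relaxed controls}

We first show that every supporting vector is the initial value of an adjoint
process.

\begin{theorem}\label{geom}
(Geometric form of the maximum principle) Assume (\ref{H}). Let $\mu\in\CC$ and
let $\pi=(p_0,\lambda)\in\R^n\times\R$ be a supporting vector at $\mu$. Then
there is $\ell\in\LL$ such that the last component of $P=P^\ell$ is constantly
$\lambda$, and
\begin{gather}
\ell_t\in\partial\big(P_t\cdot B^\mu(t,\cdot)\big)(\Theta_t)\quad
\text{a.e.},\label{g1}\\
P_t\cdot B^\mu(t,\Theta_t)=\max_{a\in U}P_t\cdot(b,-h)(t,y_t^\mu,z_t^\mu,a)
\quad\text{a.e.},\label{g2}\\
P_t\cdot(Y_t^q-Y_t)\geq0\quad\text{for all }t\in[0,T]\text{, a.s., for each
}q\in\CC.\label{g3}
\end{gather}
\end{theorem}

\begin{proof}
Take $S=[0,T]\times\Omega$, with the progressive $\sigma$-field and
$m=dt\otimes d\mathcal{P}$. The space $L^2(S)$ is separable because the
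filtration is Brownian. Let $G$ be given by Lemma \ref{tangent}, and let $\K$
be the set of pairs $(P^\ell,\ell)$ satisfying (\ref{K}). It is convex, closed
and bounded, and Lemma \ref{dual} gives (\ref{hyp}). Theorem \ref{mult} and
(\ref{dom}) provide $(P,\ell)\in\K$ satisfying (\ref{g1}). Since $B^\mu$ does
not depend on the last row of $(Y,Z)$, the last row of $\ell$ vanishes. So the
last component of $P$ is constant.

Let $q\in\CC$, $0<t<T$ and $A\in\mathcal{F}_t$. The control equal to $q$ on
$[t,T]\times A$ and to $\mu$ elsewhere shows that $1_A(Y_t^q-Y_t)\in\A_t$. By
(\ref{K}), $P_t\cdot(Y_t^q-Y_t)\geq0$ a.s. Continuity of the paths gives
(\ref{g3}).

To prove (\ref{g2}), let $q\in\CC$ and $\Delta=(B^q-B^\mu)(\cdot,\Theta)$.
Apply (\ref{g3}) and (\ref{e3}) to the control equal to $q$ on $[t,s)$ and to
$\mu$ elsewhere. This gives
\[
\E\int_t^sP_t\cdot\Delta_r\,dr\leq C(s-t)\|P_t\|\,\|\Delta\|_{t,s}.
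\]
Sum over a partition of $[0,T]$ into $j$ equal intervals. The right sides add
up to $O(j^{-1/2})$, and $P$ is continuous in $L^2$. Hence
\[
\E\int_0^TP_r\cdot\Delta_r\,dr\leq0.
\]
Now take $q=1_A\delta_a+1_{A^c}\mu$, where $A$ is any progressive set on which
$(b,h)(\cdot,0,0,a)$ is bounded. We get, for each $a\in U$,
\[
P_t\cdot(b,-h)(t,y_t^\mu,z_t^\mu,a)\leq P_t\cdot B^\mu(t,\Theta_t)\quad
\text{a.e.}
\]
By separability and continuity in $a$, one null set serves for all $a$. The
right side is the $\mu_t$-average of the left side, so the maximum is attained
and (\ref{g2}) holds.
\end{proof}

\begin{theorem}\label{relaxed}
(Necessary optimality conditions for relaxed controls) Assume (\ref{H}), and
let $\mu$ minimize $J$ over $\CC$, where $\CC=\mathcal{R}$ or
$\CC=\delta(\mathcal{U})$. Then there are a continuous
$(\mathcal{F}_t)$-adapted process $p$ and $(\alpha,\beta)\in\LL$ which solve
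the adjoint inclusion
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
-dp_t=\alpha_t\,dt+\beta_t\,dW_t,\qquad p_0\in\partial g(y_0^\mu),\\
(\alpha_t,\beta_t)\in\partial_{(y,z)}\mathcal{H}(t,y_t^\mu,z_t^\mu,\mu_t,p_t)
\quad\text{a.e.},
\end{array}
\right.
\end{equation}
and satisfy the maximum condition
\begin{equation}\label{max}
\mathcal{H}(t,y_t^\mu,z_t^\mu,\mu_t,p_t)=\max_{a\in
U}H(t,y_t^\mu,z_t^\mu,a,p_t)\quad\text{a.e.}
\end{equation}
Moreover, for each $q\in\CC$, almost surely,
\begin{equation}\label{supp}
p_t\cdot y_t^\mu+c_t^\mu\leq p_t\cdot y_t^q+c_t^q\quad\text{for all
}t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Let $(x,c)\in\overline{\A_0}\subset\R^n\times\R$. By Lemma \ref{convex},
$\eps(x,c)\in\overline{\A_0}$ for $0<\eps\leq1$. Optimality and the continuity
of $g$ give
\[
g(y_0^\mu+\eps x)-g(y_0^\mu)+\eps c\geq0.
\]
Hence
\[
\max_{p\in\partial g(y_0^\mu)}(p\cdot x+c)=g^{\diamond}(y_0^\mu;x)+c\geq0.
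\]
By the minimax theorem, a single $p_0\in\partial g(y_0^\mu)$ satisfies
$p_0\cdot x+c\geq0$ on all of $\overline{\A_0}$. So $(p_0,1)$ is a supporting
vector, and Theorem \ref{geom} gives a process $P=(p,1)$. The relations
(\ref{g1}), (\ref{g2}) and (\ref{g3}) are then (\ref{adj}), (\ref{max}) and
(\ref{supp}).
\end{proof}

\begin{remark}
Suppose that $g$ is differentiable at $y_0^\mu$ and that $B^\mu(t,\cdot)$ is
differentiable at $\Theta_t$ a.e. Then (\ref{adj}) is the linear adjoint
equation of \cite[Theorem 10]{B}. No derivative is needed away from the optimal
trajectory.

Inequality (\ref{supp}) is a backward analogue of the relation of Clarke and
Vinter \cite{CV} between the adjoint arc and the value function. It also makes
$p$ a moving scalarization along $\mu$, in the sense of \cite{KMZ,IZ}. In
\cite{IZ} such a scalarization is built from a classical solution of a
set-valued Hamilton--Jacobi--Bellman equation. Here no smoothness is required,
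but an optimal control is assumed to exist.
\end{remark}

For a closed set $\Gamma$, let $N_\Gamma$ be its limiting normal cone
\cite{RW}.

\begin{theorem}\label{constraint}
(Necessary conditions under an initial constraint) Assume (\ref{H}). Let
$\Gamma\subset\R^n$ be closed, and let $\mu$ minimize $J$ among the controls
$q\in\CC$ with $y_0^q\in\Gamma$. Then there is a supporting vector
$(p_0,\lambda)\neq0$ at $\mu$ with
\[
\lambda\geq0,\qquad p_0\in\lambda\,\partial^Cg(y_0^\mu)+N_\Gamma(y_0^\mu),
\]
and the conclusions of Theorem \ref{geom} hold for it.
\end{theorem}

\begin{proof}
We use the standard penalization proof of the extremal principle. The set
\[
Q=\{(x,c):\ y_0^\mu+x\in\Gamma,\ \ g(y_0^\mu+x)-g(y_0^\mu)+c\leq0\}
\]
is closed and contains $0$. By optimality, $Q_j=Q-(0,1/j)$ does not meet
$\A_0$. Fix $\eta^*$ in the relative interior of $\overline{\A_0}$. By Lemma
\ref{convex}, for $j\geq2$ the closed convex set
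\[
D_j=(1-1/j)\overline{\A_0}+\eta^*/j
\]
is contained in $\A_0$.

Let $(\eta_j,\eta'_j)$ minimize the coercive function $|\eta-\eta'|+|\eta'|^2$
on $D_j\times Q_j$. Testing with $\eta^*/j$ and $(0,-1/j)$ shows that
$\eta_j,\eta'_j\to0$. As $\eta_j\neq\eta'_j$, we can put
$\pi_j=(\eta_j-\eta'_j)/|\eta_j-\eta'_j|$. Minimality gives
$\pi_j\cdot(\eta-\eta_j)\geq0$ for $\eta\in D_j$. It also shows that
$\pi_j-2\eta'_j$ is a regular normal to $Q_j$ at $\eta'_j$. Any limit point
$(p_0,\lambda)$ of $(\pi_j)$ is thus a unit supporting vector which belongs to
$N_Q(0)$.

Up to a translation and the reflection $c\mapsto-c$, the set $Q$ is the
epigraph of the sum of $g$ and the indicator function of $\Gamma$. The
description of normals to an epigraph and the sum rule \cite[Theorem 8.9 and
Corollary 10.9]{RW} give $\lambda\geq0$ and the stated inclusion for $p_0$.
\end{proof}

\subsection{Sufficient optimality conditions for relaxed controls}

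The converse direction is elementary. Part (ii) below is the classical
verification argument of Arrow; see \cite{FOS} for a stochastic version.

\begin{theorem}\label{suff}
(Sufficient optimality conditions for relaxed controls) Assume (\ref{H}), let
$g$ be convex, and let $\mu\in\CC$.

(i) The control $\mu$ minimizes $J$ over $\CC$ if and only if some $p$
satisfies (\ref{adj}), (\ref{max}) and (\ref{supp}).

(ii) Let $p$ satisfy (\ref{adj}) and (\ref{max}). Suppose that, for a.e.\
$(t,\omega)$, one of the following holds:
\begin{itemize}
\item[(a)] $H(t,y,z,a,p_t)$ is the sum of a concave function of $(y,z)$ and a
function of $a$;
\item[(b)] $\sup_aH(t,\cdot,\cdot,a,p_t)$ is concave, and
$\mathcal{H}(t,\cdot,\cdot,\mu_t,p_t)$ is differentiable at
$(y_t^\mu,z_t^\mu)$.
\end{itemize}
Then $\mu$ minimizes $J$ over $\mathcal{R}$.
\end{theorem}

\begin{proof}
Since $g$ is convex and $p_0\in\partial g(y_0^\mu)$,
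\begin{equation}\label{cv}
J(q)-J(\mu)\geq p_0\cdot(y_0^q-y_0^\mu)+c_0^q-c_0^\mu.
\end{equation}
Together with Theorem \ref{relaxed}, this proves (i).

For (ii), we claim that a.e., for all $(y,z,a)$,
\begin{equation}\label{super}
H(t,y,z,a,p_t)-\mathcal{H}(t,y_t^\mu,z_t^\mu,\mu_t,p_t)\leq
\alpha_t\cdot(y-y_t^\mu)+\beta_t\cdot(z-z_t^\mu).
\end{equation}
In case (a), $(\alpha_t,\beta_t)$ is a supergradient of the concave part, and
(\ref{max}) takes care of the other part. In case (b), the finite concave
function $\sup_aH$ dominates $\mathcal{H}(t,\cdot,\cdot,\mu_t,p_t)$, with
equality at $(y_t^\mu,z_t^\mu)$. Any of its supergradients at that point must
therefore be the gradient $(\alpha_t,\beta_t)$ of the smaller function. This
proves (\ref{super}).

By It\^o's formula for $p\cdot(y^q-y^\mu)$, the right side of (\ref{cv}) equals
\begin{multline*}
\E\int_0^T\big[\alpha_t\cdot(y_t^q-y_t^\mu)+\beta_t\cdot(z_t^q-z_t^\mu)\\
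-\mathcal{H}(t,y_t^q,z_t^q,q_t,p_t)+\mathcal{H}(t,y_t^\mu,z_t^\mu,\mu_t,p_t)
\big]dt.
\end{multline*}
Integrating (\ref{super}) against $q_t$ shows that this is nonnegative.
\end{proof}

\begin{remark}
Concavity of $H$ in $(y,z)$ for each fixed control, which is the hypothesis of
\cite[Theorem 11]{B}, cannot replace (a) or (b). Take $n=1$, $U=[-1,1]$,
$\xi=0$, $g=0$, $b=a$ and $h=ay$. The control $0$ has cost $0$ and satisfies
(\ref{adj}) and (\ref{max}) with $p=0$. The constant control $1$ has cost
$-T^2/2$.
\end{remark}

\section{Necessary and sufficient optimality conditions for strict controls}

We now take $\CC=\delta(\mathcal{U})$. The results of Section 3 apply to this
class directly. We therefore need neither the chattering lemma nor the
compactness of $U$ and boundedness of $b$ and $h$, which are used at this stage
in \cite{B}.

\subsection{Necessary optimality conditions for strict controls}

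\begin{theorem}\label{strict}
(Necessary optimality conditions for strict controls) Assume (\ref{H}), and let
$u$ minimize $J$ over $\mathcal{U}$. Then there are a continuous
$(\mathcal{F}_t)$-adapted process $p$ and $(\alpha,\beta)\in\LL$ such that
\begin{equation}\label{sadj}
\left\{
\begin{array}{l}
-dp_t=\alpha_t\,dt+\beta_t\,dW_t,\qquad p_0\in\partial g(y_0^u),\\
(\alpha_t,\beta_t)\in\partial_{(y,z)}H(t,y_t^u,z_t^u,u_t,p_t)\quad\text{a.e.},
\end{array}
\right.
\end{equation}
and
\begin{equation}\label{smax}
H(t,y_t^u,z_t^u,u_t,p_t)=\max_{a\in U}H(t,y_t^u,z_t^u,a,p_t)\quad\text{a.e.}
\end{equation}
Moreover, (\ref{supp}) holds with $\mu=\delta_u$ and $q=\delta_v$, for each
$v\in\mathcal{U}$.
\end{theorem}

\begin{proof}
The controls $v$ and $\delta_v$ have the same trajectory and the same cost, and
$\mathcal{H}(t,y,z,\delta_a,p)=H(t,y,z,a,p)$. Apply Theorem \ref{relaxed} with
$\CC=\delta(\mathcal{U})$ and $\mu=\delta_u$.
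\end{proof}

The following example shows that the existence of approximate adjoint
processes, or of an adjoint process on a larger space, does not imply this
conclusion.

\begin{example}\label{tanaka}
Let $n=2$, $d=1$, $U=[-1,1]^2$, $\xi=0$ and $g=0$. Superscripts denote
coordinates. Put
\[
W_t^*=-\min_{s\leq t}W_s,\qquad R_t=W_t+W_t^*,\qquad I_t=\int_0^tR_s\,ds,
\]
and
\[
b=\big(|y^2|+a^1,\ a^2\big),\qquad h=|z^1|+R_t|a^1|+I_ta^2.
\]
For the control $u=0$ the following statements hold, whether $\partial$ is the
subdifferential of Michel and Penot or that of Clarke.

(i) For every $\eps>0$, some $(\mathcal{F}_t)$-adapted solution of (\ref{sadj})
satisfies (\ref{smax}) with an error at most $(1+T)\eps$.

(ii) On a larger filtered space, on which $W$ is still a Brownian motion,
(\ref{sadj}) and (\ref{smax}) have an exact solution.

(iii) They have no $(\mathcal{F}_t)$-adapted solution. Hence $u$ is not
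optimal.
\end{example}

\begin{proof}
The trajectory of $u$ is zero, and
\[
H=p^1|y^2|-|z^1|+\big(p^1a^1-R_t|a^1|\big)+(p^2-I_t)a^2.
\]
With either subdifferential, (\ref{sadj}) says that
\[
p_t^1=\int_0^t\gamma_s\,dW_s,\quad|\gamma|\leq1,\qquad
p_t^2=\int_0^t\zeta_s\,ds,\quad|\zeta|\leq|p^1|.
\]
The error in (\ref{smax}) is $(|p_t^1|-R_t)^++|p_t^2-I_t|$.

(i) Let $\nu_t$ be the integer part of $(W_t^*+\eps)/(2\eps)$. Take
$\gamma_t=(-1)^{\nu_t}$ and $\zeta=|p^1|$. Between the jumps of $\nu$, the
process $\gamma p^1$ has the increments of $W$. At each jump, $W+2\eps\nu$
passes from $-\eps$ to $\eps$, while $\gamma p^1$ changes sign. By induction,
$\gamma p^1=W+2\eps\nu$. Since $|2\eps\nu-W^*|\leq\eps$, we get
$\big||p^1|-R\big|\leq\eps$ and $|p^2-I|\leq T\eps$.

(ii) Let $p^1$ be a weak solution of Tanaka's equation
\begin{equation}\label{tan}
dp_t^1=\operatorname{sgn}(p_t^1)\,dW_t,\qquad p_0^1=0,
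\end{equation}
with $\operatorname{sgn}(0)=-1$. Tanaka's formula and Skorokhod's lemma give
$|p^1|=R$. Take $p^2=I$.

(iii) An exact solution has $|p^1|\leq R$ and $R=\zeta\leq|p^1|$ a.e. So
$|p^1|=R$. The martingale parts of the two sides are
$\int\operatorname{sgn}(p^1)\gamma\,dW$ and $W$, whence
$\gamma=\operatorname{sgn}(p^1)$ a.e. Thus $p^1$ solves (\ref{tan}). This
equation has no solution adapted to $W$ \cite[Chapter 5, Example 3.5]{KS}. By
Theorem \ref{strict}, $u$ is not optimal.
\end{proof}

\subsection{Sufficient optimality conditions for strict controls}

\begin{theorem}
(Sufficient optimality conditions for strict controls) Assume (\ref{H}) and let
$g$ be convex. A control $u\in\mathcal{U}$ is optimal if and only if it
satisfies all the conclusions of Theorem \ref{strict}. If $p$ satisfies only
(\ref{sadj}) and (\ref{smax}), and if a.e.\ either (a) or (b) of Theorem
\ref{suff} holds with $\mu=\delta_u$, then $u$ is optimal among all strict and
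relaxed controls.
\end{theorem}

\begin{proof}
Apply Theorem \ref{suff} with $\CC=\delta(\mathcal{U})$ and $\mu=\delta_u$.
\end{proof}

\end{document}
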